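# Achieving Ex Post Budget Balance in Mechanism Design through Hat Guessing

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct mechanisms for general environments that are always efficient, always dominant strategy incentive compatible, and *exactly* budget balanced ex post with probability $1-\delta$. The Green–Laffont theorem rules out $\delta=0$, but every $\delta>0$ is attainable with enough players. For $N$ independent players with $K$ equally likely types each, the least probability of imbalance among VCG mechanisms is generically $(1-1/K)^N$. For arbitrarily dependent finite types, a hat guessing strategy attains $\delta$ with $O((K/\delta)\log(1/\delta))$ welfare optimizations, regardless of $N$, and we prove that $\Omega(K/\delta)$ are necessary. Exact balance extends to continuous multidimensional types under any independent prior. In trading networks of bounded degree with bounded densities, it is attainable with payments bounded independently of $N$. Guarantees of individual rationality and budget balance in expectation can be retained throughout.

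## 1 Introduction

A mediator who runs a market for the benefit of its participants wants to choose the efficient decision, make truthful reporting a dominant strategy, and neither keep nor supply money. Green and Laffont [10] showed that these three goals conflict, and Walker [26] showed that the conflict is generic.

Osogami, Kinoshita, and Wasserkrug [23] avoid the conflict in general environments by requiring budget balance and individual rationality only in expectation. They solve the resulting linear program (LP) analytically and evaluate the solution with a probably approximately correct (PAC) guarantee. Their realized budget, however, may be unbalanced at every type profile. They list ex post guarantees and continuous types as open directions.

We ask how likely the *realized* budget can be to balance exactly. The size of their LP suggests an answer. With $N$ players and $K$ types each, it has $NK^{N-1}$ variables, whereas ex post balance imposes $K^N$ equations. The equations are inconsistent, but the variables outnumber them as soon as $N>K$. We show that almost all of the equations can be satisfied when $N\gg K$, in every environment.

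Our efficient constructions come from hat puzzles. The mediator can guess a player's type from the other reports and hand that player the imbalance at the guessed profile, without affecting incentives. Each guess is usually wrong. The guesses can nevertheless be coordinated so that the wrong ones all occur on a small set of profiles. For example, take three players with two types each, and guess for a player only when the other two reports agree, guessing the opposite type. This balances the budget at six of the eight profiles.

Our contributions are as follows. First, we show that ex post balance with high probability can be added to any solution of the LP (Section 4). Second, we determine the least probability of imbalance for independent finite types, and show that $\Omega(K)$ players are needed even outside the VCG class (Section 5). Third, we give prior-free mechanisms whose number of welfare optimizations is optimal up to a logarithm (Section 6). In auctions, these can also be ex post individually rational. Finally, we obtain exact balance for continuous types, where a type can no longer be guessed (Section 7).

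## 2 Related work

The closest work is [23], whose model we use. Redistribution mechanisms reduce the *size* of the imbalance in particular auctions [2, 4, 12, 17]. For public projects, Guo [11] recently reduced the worst-case loss to an $O(1/\log\log N)$ fraction of welfare. For double auctions, Le, Hämäläinen, and Barilla [15] bring the largest deficit exponentially close to the mean deficit. Our objective is the probability that the imbalance is zero, and we assume no structure on the set of decisions.

Exact balance with high probability is familiar when some player has little influence. In a large public project, the pivotal mechanism usually collects nothing because nobody is pivotal [24]. A player who cannot affect the decision can also absorb the surplus [21]. Our results allow every player to be pivotal at every profile. Other routes to exact balance weaken incentives to Bayesian ones [5], give up efficiency [21], use ambiguity aversion [22], or give the mediator information about the realized surplus [19].

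We borrow several techniques. The hat puzzle is due to Ebert [7]. Lenstra and Seroussi [16] study it with many colors and report a probabilistic construction of Alon. Our checksum is modeled on a covering construction of Frankl and Rödl [8]. Aggarwal et al. [1] used a different hat puzzle to derandomize auctions. Filling in a missing report appears in [20], and repeatedly correcting the resulting error appears in [11]. Alternating sums over boxes are the classical obstruction to balance [26]. For continuous types, we use random hyperplanes [13], isolation [3, 18], and consensus rounding [9].

## 3 Settings

There are $N\ge2$ players and a finite set $\mathcal D$ of social decisions. Player $n$ has a type $t_n\in\mathcal T_n$ and values $d\in\mathcal D$ at $v(d;t_n)\in[-\bar v,\bar v]$. The profile $t\in\mathcal T=\prod_n\mathcal T_n$ follows a prior $\mathbb P$. Each $\mathcal T_n$ is finite or a Borel subset of a Euclidean space, and all rules are measurable.

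Let $\phi^\star(t)$ maximize the welfare $\sum_n v(d;t_n)$, and let $w^\star(t)$ be the maximum. An *evaluation* at $t$ returns $\phi^\star(t)$ and its value to each player. As in [23], we measure computation by the number of evaluations.

A *pivot rule* $h$ consists of bounded functions $h_n:\mathcal T_{-n}\to\mathbb R$. Its Vickrey–Clarke–Groves (VCG) mechanism chooses $\phi^\star(t)$ and charges
$$\tau_n(t)=h_n(t_{-n})-\sum_{n'\ne n}v(\phi^\star(t);t_{n'}),$$
so player $n$ has utility $w^\star(t)-h_n(t_{-n})$. Every VCG mechanism satisfies decision efficiency (DE) and dominant strategy incentive compatibility (DSIC). On convex domains of valuations, no other mechanism does [14].

Given a target revenue $\rho$, the *imbalance* of $h$ is
$$B_h(t)=\sum_n\tau_n(t)-\rho=\sum_n h_n(t_{-n})-(N-1)\,w^\star(t)-\rho. \tag{1}$$
The remaining requirements of [23] are individual rationality (IR) and strong budget balance (SBB) in expectation:
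$$[\theta\text{-IR}]\quad \mathbb E[w^\star(t)-h_n(t_{-n})\mid t_n]\ge\theta(t_n)\quad\forall n,t_n,\qquad\qquad[\rho\text{-SBB}]\quad\mathbb E[B_h(t)]=0 .$$

A *random pivot rule* is a lottery over pivot rules, independent of the types. Throughout, $0<\delta<1$.

**Definition 1.** A possibly random pivot rule is *$\delta$-balanced* if $\Pr(B_h(t)\ne0)\le\delta$ over the prior and the lottery. It is *uniformly $\delta$-balanced* if this holds for every fixed $t$ over the lottery alone.

DE and DSIC hold even if the outcome of the lottery is announced in advance. This excludes the device of charging $1/\delta$ times the payments with probability $\delta$, which is truthful only in expectation. By averaging, every $\delta$-balanced lottery has a deterministic $\delta$-balanced realization.

## 4 Optimization problem for ex post budget balance

We wish to minimize $\Pr(B_h(t)\neq0)$ subject to $\theta$-IR and $\rho$-SBB. The following lemma shows that the constraints cost little whenever they are feasible. All proofs are in Appendix B.

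**Lemma 1.** *Let $h^\circ$ be a pivot rule, and let $h$ be $\delta$-balanced.*

*(i) The lottery that uses $h$ with probability $1-\delta$ and $(h^\circ-(1-\delta)h)/\delta$ otherwise is $2\delta$-balanced. At every profile, its expected payments equal those of $h^\circ$. In particular, it inherits $\theta$-IR and $\rho$-SBB from $h^\circ$.*

*(ii) If types are independent and $h^\circ$ satisfies $\theta$-IR and $\rho$-SBB, then some deterministic $(\delta+2^{1-N})$-balanced rule satisfies both.*

When $h^\circ$ is a constant pivot rule from [23], part (i) needs no additional evaluation. We can therefore concentrate on the unconstrained problem
$$\min_h\ \Pr\big(B_h(t)\neq0\big). \tag{2}$$

## 5 Analytical solution to the optimization problem

Suppose that types are finite and independent. Let $a_n$ be a most likely type of player $n$, and let $q_n$ be its probability. Define $(M_nF)(t)=F(a_n,t_{-n})$ for $F:\mathcal T\to\mathbb R$, and let $I$ be the identity operator.

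**Theorem 1.** *The pivot rule*
$$h_n=\frac{\rho}{N}+(N-1)\,M_n\prod_{n'<n}(I-M_{n'})\,w^\star \tag{3}$$
*is $\prod_n(1-q_n)$-balanced. For every $w^\star$ outside a finite union of proper linear subspaces of $\mathbb R^{\mathcal T}$, the optimal value of (2) is exactly $\prod_n(1-q_n)$.*

The welfare functions that actually arise include an open set (Appendix A.1), so this value is attained by some environments. With $K$ equally likely types, $K\ln(1/\delta)$ players therefore always suffice, and $(K-1)\ln(1/\delta)$ are necessary in general.

Finite type spaces admit mechanisms with DE and DSIC that are not VCG. The need for $\Omega(K)$ players persists for these, even if balance is only approximate.

**Proposition 1.** *If $K>160N$, there is an environment with independent types, at most $K$ types per player, and values in $[0,2]$, in which every mechanism with DE and DSIC has $|\sum_n\tau_n-\rho|\ge N/16$ with probability greater than $1/10$.*

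Formula (3) involves exponentially many evaluations and can produce exponentially large payments. We next remove both defects, as well as the assumption of independence.

## 6 Computing the payments with a PAC guarantee

We describe the construction in a form that also covers continuous types. Give player $n$ a coloring $c_n:\mathcal T_n\to[K]=\{1,\dots,K\}$ and a representative type $a_n(c)$ for each color. *Rounding* player $n$ replaces its type by the representative of its color:
$$(A_nF)(t)=F\big(a_n(c_n(t_n)),t_{-n}\big).$$
If $|\mathcal T_n|\le K$, we give each type its own color and let it represent that color, so that $A_n=I$.

A *$(K,L,m)$-committee* consists of $L$ classes of $Km$ players each. Let $\ell_n\in\{1,\dots,L\}$ be the class of member $n$. The mediator independently draws a uniform color $\hat c_n$ for each member and a uniform shift $s\in\{0,\dots,L\}$. Member $n$ is *matched* if $c_n(t_n)=\hat c_n$. Define the checksum
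$$\sigma=\Big(s+\sum_{n\text{ matched}}\ell_n\Big)\bmod(L+1),$$
and let $\sigma_{-n}$ be the same expression with $n$ omitted. To *absorb* a function $F$, the mediator subtracts from the pivot of each member $n$ the rebate
$$r_n(t_{-n})=\mathbf 1[\sigma_{-n}=0]\;\frac{F(a_n(\hat c_n),t_{-n})}{1+\#\{\text{matched members of class }\ell_n\text{ other than }n\}}. \tag{4}$$
This does not depend on $t_n$, so the mechanism remains VCG. Let $W(t)$ be the set of matched members of class $\sigma$, with $W(t)=\emptyset$ if $\sigma=0$.

Now start from a pivot rule with imbalance $F_0$, and take disjoint committees $C_1,\dots,C_J$ with independent draws. Committee $j$ absorbs $F_{j-1}$, leaving the imbalance $F_j=F_{j-1}-\sum_{n\in C_j}r_n$. Write $W_j$ for its set $W$.

**Lemma 2.** *Fix a profile $t$.*

*(i) The distribution of $W(t)$ does not depend on $t$. Each member belongs to it with probability $1/(K(L+1))$, and*
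$$\Pr(W=\emptyset)\le\frac1{L+1}+e^{-m},\qquad \Pr(|W|<m/2)\le\frac1{L+1}+e^{-m/8}.$$

*(ii) If $W_j(t)\neq\emptyset$, each $n\in W_j(t)$ receives $(A_nF_{j-1})(t)/|W_j(t)|$, and the rest of $C_j$ receives nothing.*

*(iii) If $W_1(t),\dots,W_j(t)$ are nonempty, then*
$$F_j(t)=\operatorname*{average}_{(n_1,\dots,n_j)\in W_1(t)\times\dots\times W_j(t)}\big((I-A_{n_1})\cdots(I-A_{n_j})F_0\big)(t). \tag{5}$$

For finite types, one committee with nonempty $W$ removes the entire imbalance.

**Theorem 2.** *Suppose that $|\mathcal T_n|\le K$ for all $n$. For an integer $J\ge1$, let $L=\lceil2\delta^{-1/J}\rceil$ and $m=\lceil\ln(2\delta^{-1/J})\rceil$. If $N\ge JKLm$, there is a uniformly $\delta$-balanced pivot rule whose mechanism makes at most $(1+KLm)^J$ evaluations at every profile.*

The rule does not use the prior, so types may be arbitrarily dependent. With $J=1$, it needs $O((K/\delta)\log(2/\delta))$ players and evaluations. With $J=\lceil\ln(1/\delta)\rceil$, it needs only $12K\lceil\ln(1/\delta)\rceil$ players, which matches Theorem 1 up to a constant for small $\delta$.

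The number of evaluations for $J=1$ is optimal up to the logarithm, even after exponential preprocessing.

**Theorem 3.** *Let $K\ge2$. Consider an algorithm that accesses the values through evaluations and implements a $\delta$-balanced, possibly random, pivot rule in every environment with the uniform prior on $[K]^N$ and values in $[0,2]$. Suppose that it makes at most $K^N/2$ evaluations before seeing the reports and at most $Q$ afterward. Then, for every integer $J\ge1$,*
$$Q\ge(K-1)^J\Big(\frac1{4\delta}-\sum_{j=0}^{J-1}\binom Nj\Big).$$
*In particular, $Q=\Omega(K/\delta)$ for $\delta\le1/8$.*

A larger committee spreads the imbalance over a constant fraction of the players. Let $h_n^{\min}(t_{-n})=\min_{t'_n}w^\star(t'_n,t_{-n})$, the largest pivot that always leaves nonnegative utility, and let $R=B_{h^{\min}}$.

**Theorem 4.** *Suppose that $|\mathcal T_n|\le K$ for all $n$ and $N\ge K\lceil2/\delta\rceil\lceil8\ln(2/\delta)\rceil$.*

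*(i) There is a uniformly $\delta$-balanced rule that always has $|\tau_n|=O\big(K(\bar v+|\rho|/N)/\delta\big)$.*

*(ii) There is a random rule with the same bound under which every utility is always nonnegative, and $\Pr(B_h(t)\ne0)\le\delta$ at every $t$ with $R(t)\ge0$.*

The condition $R\ge0$ is nearly necessary for (ii) (Appendix A.2). It holds at every profile when values are nonnegative and $\rho=0$, which includes arbitrary combinatorial auctions.

**Corollary 1.** *Under the assumptions of Theorem 4, let values be nonnegative, $\theta\equiv0$, and $\rho=0$. For every prior, some lottery over VCG mechanisms satisfies $\theta$-IR and $\rho$-SBB and, at every profile, is both ex post individually rational and exactly balanced with probability at least $1-2\delta$.*

When our mechanisms fail to balance, they can fail by a large amount. This cannot be avoided in general.

**Proposition 2.** *For all $N,K\ge2$, there is an environment with the uniform prior on $[K]^N$ and values in $[0,2]$ in which every pivot rule has $\mathbb E|B_h|\ge(N-1)/8$. In this environment, every $\delta$-balanced rule has $\sup|\tau_n-\rho/N|\ge1/(16\delta)$.*

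Thus the expected size of the imbalance can remain linear in $N$ while its probability decays exponentially. The dependence on $\delta$ in the payment bound of Theorem 4 is also optimal.

## 7 Balancing the budget with continuous types

We now let $\mathcal T_n\subseteq\mathbb R^p$ and
$$v(d;t_n)=b_n(d)+\langle t_n,x_n(d)\rangle, \tag{6}$$
where $x_n(d)\in\mathbb R^p$ describes what decision $d$ means for player $n$. In a trading network, it records which of the player's possible trades take place. Arbitrary valuations over $k$ personal outcomes are covered by taking $p=k$ and unit vectors. This includes public decisions among $k$ alternatives.

An exact guess of a type may now have probability zero. However, $w^\star$ is additive across players wherever the efficient decision stays fixed. The second differences in (5) then vanish, so two approximate guesses can give exact balance.

Call the prior *$\Lambda$-dominated* if there are probability measures $\mu_n$ with $\mathbb P(t_n\in\cdot\mid t_{-n})\le\Lambda\mu_n(\cdot)$ almost surely for all $n$. Every independent prior is $1$-dominated.

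**Theorem 5.** *There is an absolute constant $C$ with the following property. Suppose that (6) holds, each $x_n$ takes at most $k$ values with $k\ge 2$, and the prior is $\Lambda$-dominated. Let $N_0=(\Lambda kp/\delta)^{Cp}$. If $N\ge N_0$, there is a deterministic $\delta$-balanced pivot rule whose mechanism makes at most $N_0$ evaluations at every profile.*

The bound does not depend on $|\mathcal D|$, and independent types need no regularity. Exponential dependence on $p$ is necessary for general features, even for $x_n(d)\in\{-1,1\}^p$ (Appendix A.1).

In Theorem 5, a few players absorb the whole imbalance. Sharing it widely is harder than for finite types, because a large group may contain many players whose rounding changes the decision. We use $O(\log N)$ committees with increasingly fine colorings, and show that the remaining imbalance shrinks at least as fast as the number of players who share it.

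**Theorem 6.** *For all $p$, $\Lambda\ge1$, and $\delta$, there is a constant $C=C(p,\Lambda,\delta)$ with the following property. Suppose that (6) holds with $\mathcal T_n=[-1,1]^p$, $x_n(d)\in\{-1,0,1\}^p$, and $|b_n|\le1$. Suppose that each of the $Np$ coordinates of $t$ has conditional density at most $\Lambda$ given the others. If $N\ge C$, there is a deterministic $\delta$-balanced pivot rule with $|\tau_n(t)-\rho/N|\le C$ for all $n$ and $t$.*

## 8 Conclusion

We have shown that, with enough players, the conflict among efficiency, dominant strategies, and exact budget balance can be confined to an event of arbitrarily small probability. This holds for all finite type spaces and for broad classes of continuous ones, and it is compatible with the guarantees in expectation of [23]. For finite types, we determined the required number of players up to a constant and the required number of evaluations up to a logarithm. Appendix A.3 discusses the limitations.

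## A Details

### A.1 The environments used in the lower bounds

For $g:[K]^N\to[0,1/2]$, let $\mathcal E_g$ be the environment with $\mathcal T=\mathcal D=[K]^N$, the uniform prior, and
$$v(d;t_n)=\mathbf 1[d_n=t_n]+g(d)/N.$$
The unique efficient decision is $d=t$, so $w^\star=N+g$. An evaluation at $t$ reveals $g(t)$ and nothing else about $g$.

When $K=2^p$, we can identify $[K]$ with $\{-1,1\}^p$ and replace the indicator by $\langle t_n,d_n\rangle$. This environment has the form (6), with $w^\star=Np+g$. For generic $g$, Theorem 1 shows that a $\delta$-balanced rule requires $N\ge(2^p-1)\ln(1/\delta)$.

### A.2 On the condition $R\ge0$

Suppose that every type has conditional probability at least $q>0$ given the other types. Let a deterministic $h$ be balanced and ex post individually rational on an event $G$ of probability at least $1-\delta$. We claim that
$$\mathbb E[\max\{-R,0\}\,\mathbf 1_G]\le2\bar vN\delta/q.$$
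Let $t^{n}$ be a profile, determined by $t_{-n}$, that attains the minimum in $h_n^{\min}(t_{-n})$. Then $\mathbb P(t^n\notin G)\le\delta/q$. For $t\in G$, we have $h_n\le h_n^{\min}$ if $t^n\in G$, and $h_n\le w^\star(t)\le h_n^{\min}+2\bar v$ in any case. The claim follows because $-R=\sum_n(h_n-h_n^{\min})$ on $G$.

### A.3 Limitations

The mediator must cover rare large imbalances, including deficits. The deterministic rules are not anonymous, and we prove ex post individual rationality only for finite types. Lemma 1 takes $h^\circ$ as given and does not solve the LP for continuous types. The constants in Section 7 are large, and we do not claim polynomial running time for Theorem 6. We do not know whether Theorem 5 extends to arbitrarily dependent types.

## B Proofs

We write $U$ for the linear space of functions $\sum_nf_n(t_{-n})$. It contains the constants, and $B_h+(N-1)w^\star\in U$ by (1).

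### B.1 Proof of the lemma in Section 4

**Proof of Lemma 1.** In (i), the mean of the lottery is $h^\circ$, and imbalance has probability at most $(1-\delta)\delta+\delta$.

In (ii), we may take $h$ deterministic. Under independence, $\theta$-IR and $\rho$-SBB depend on a rule only through the means $\mathbb E h_n$.

If some $t_n$ equals a constant $a$ almost surely, subtract $B_{h^\circ}(a,t_{-n})$ from $h_n^\circ$. This preserves the means and balances the budget almost surely.

Otherwise, each player's type has an event of probability in $(0,1/2]$. Let $E$ be the intersection of these events for players $2,\dots,N$, so that $0<\mathbb P(E)\le2^{1-N}$. Put $e_n=\mathbb E[h_n^\circ-h_n]$ and
$$h'_n=h_n+e_n\quad(n\ge2),\qquad h'_1=h_1-\sum_{n\ge2}e_n+\frac{\mathbf 1_E}{\mathbb P(E)}\sum_{n\ge1}e_n .$$
Then $\mathbb Eh_n'=\mathbb Eh_n^\circ$ for all $n$, and $B_{h'}=B_h$ outside $E$. ∎

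### B.2 Proofs of the theorem and proposition in Section 5

**Proof of Theorem 1.** The operators $M_n$ commute. Let $\Pi=\prod_n(I-M_n)$. The sum of (3) over $n$ telescopes and gives $B_h=-(N-1)\Pi w^\star$. This vanishes outside
$$Z_0=\{z:z_n\neq a_n\text{ for all }n\},$$
which has probability $\prod_n(1-q_n)$.

For the lower bound, assume $Z_0\neq\emptyset$. Let $G$ be the $Z_0\times\mathcal T$ matrix of the map $F\mapsto(\Pi F)|_{Z_0}$. It has three properties:

- It annihilates $U$.
- Its columns indexed by $Z_0$ form the identity, so it is onto.
- If $G_{z,t}\neq0$, then $t$ is obtained from $z$ by replacing some types with most likely ones, so $\mathbb P(t)\ge\mathbb P(z)$.

Assume that $Gw^\star$ lies in no proper subspace of $\mathbb R^{Z_0}$ spanned by columns of $G$. Since $G$ is onto, this excludes finitely many proper subspaces of $\mathbb R^{\mathcal T}$.

Take any deterministic $h$, and let $Z=\{t:B_h(t)\neq0\}$. Since $(N-1)Gw^\star=-GB_h$, the columns indexed by $Z$ span $\mathbb R^{Z_0}$. Choose a nonsingular square submatrix among them. A nonzero term of its determinant gives an injection $\iota:Z_0\to Z$ with $G_{z,\iota(z)}\neq0$ for all $z$. Hence $\mathbb P(Z)\ge\mathbb P(Z_0)$. Averaging extends the bound to lotteries. ∎

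**Proof of Proposition 1.** Start from $\mathcal E_g$ with $10N$ types. Extend the type space to all valuations
$$\tfrac{i}{16}\mathbf 1[d_n=c]+g(d)/N,\qquad i\in\{0,\dots,16\},\ c\in[10N].$$
There are $160N+1$ of these. Denote the type with $i=0$ by $0$. The prior remains uniform on the $T=(10N)^N$ original profiles, and we consider $U$ on those profiles. Then $\dim U\le N(10N)^{N-1}=T/10$.

We first choose $g$. The positivity sets of a linear space of dimension $e$ have VC dimension at most $e$ [6], so on $T$ points there are at most $\sum_{i\le e}\binom Ti$ of them [25]. Since $\sum_{i\le T/10}\binom Ti\le2^{0.47T}$, there are at most $2^{0.47T}$ sets $\{f>1/4\}$ with $f\in U$. At most $2^{0.94T}<2^T$ sets lie within Hamming distance $T/10$ of one of them. Let $g$ be one half times the indicator of any remaining set. Then every $f\in U$ has $|f-g|\ge1/4$ at more than $T/10$ profiles.

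Now take a mechanism with DE and DSIC, and let $u_n$ denote its utilities. Fix $t_{-n}$ and $c$. Let $x_i\in\{0,1\}$ indicate whether the mechanism chooses $d_n=c$ when player $n$ reports level $i$. Between levels $i$ and $i+1$, the increment of $u_n$ lies in $[x_i/16,x_{i+1}/16]$ by DSIC, and so does the increment of $w^\star$ by DE. The lengths of these intervals sum to at most $1/16$. With $h_n(t_{-n})=w^\star(0,t_{-n})-u_n(0,t_{-n})$, we obtain
$$|u_n(t)-w^\star(t)+h_n(t_{-n})|\le1/16 .$$

The revenue is $w^\star-\sum_nu_n$. On the original profiles, revenue minus $\rho$ is therefore within $N/16$ of $(N-1)(f-g)$, where
$$f=\frac{\sum_nh_n-\rho}{N-1}-N\in U.$$
Wherever $|f-g|\ge1/4$, its absolute value is at least $(N-1)/4-N/16\ge N/16$. ∎

### B.3 Proofs of the results in Section 6

**Proof of Lemma 2.** For fixed $t$, the members are matched independently with probability $1/K$, and $\sigma$ is uniform and independent of the matches. Given $\sigma\ne0$, the size of $W$ is binomial with mean $m$. Part (i) follows from $(1-1/K)^{Km}\le e^{-m}$ and the Chernoff bound.

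Suppose that $\sigma\neq0$. An unmatched member has $\sigma_{-n}=\sigma\ne0$. A matched member has $\sigma_{-n}=0$ exactly when $\ell_n=\sigma$. For such a member, the numerator in (4) is $(A_nF)(t)$ and the denominator is $|W|$. This proves (ii).

By (ii), $F_j(t)$ is the average of $((I-A_n)F_{j-1})(t)$ over $n\in W_j(t)$. Rounding a member of $C_j$ does not change $W_1,\dots,W_{j-1}$. Part (iii) follows by induction. ∎

**Proof of Theorem 2.** Start from the zero pivot rule and use $J$ committees with parameters $(K,L,m)$. Fix $t$. By Lemma 2(i), all of the $W_j(t)$ are empty with probability at most $(\delta^{1/J})^J=\delta$.

Suppose that $W_j(t)\neq\emptyset$. Since $A_n=I$, Lemma 2(ii) shows that $F_j$ vanishes at every profile that agrees with $t$ on $C_j$. The substitutions made by later committees stay within this set of profiles. Hence $F_{j+1},\dots,F_J$ vanish there too.

Computing $F_j(t)$ and the rebates of $C_j$ requires $F_{j-1}$ at $t$ and at no more than $KLm$ other profiles. Computing $F_0$ requires one evaluation. The total is at most $(1+KLm)^J$. ∎

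**Proof of Theorem 3.** Use $\mathcal E_g$ with $g$ uniform in $\{0,1/2\}^{[K]^N}$. Let $B^g$ be the imbalance produced by the algorithm, and let $Z_g$ be its support. Fix the algorithm's coins so that $\mathbb E_g|Z_g|\le\delta K^N$. With $\operatorname{dist}$ denoting Hamming distance, define
$$S(g,t)=\sum_{\substack{z\in Z_g:\ \text{the run on}\\ \text{reports }z\text{ evaluates }t}}(K-1)^{-\operatorname{dist}(t,z)},$$
where a run excludes the preprocessing.

Let $g^t$ be $g$ with its value at $t$ flipped. Suppose that $t$ is not evaluated in the preprocessing under $g$. Then the preprocessing is identical under $g$ and $g^t$. We claim that
$$S(g,t)+S(g^t,t)\ge1. \tag{7}$$

The difference $D=B^g-B^{g^t}$ is an element of $U$ plus a nonzero multiple of the indicator of $t$. Choose each $t'_n\neq t_n$ independently and uniformly. The alternating sum over the box $\prod_n\{t_n,t'_n\}$ annihilates $U$ but not that indicator. So the box always contains some $z$ with $D(z)\neq0$. A given $z$ lies in the box with probability $(K-1)^{-\operatorname{dist}(t,z)}$, and the union bound gives
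$$\sum_{z:D(z)\ne0}(K-1)^{-\operatorname{dist}(t,z)}\ge1 .$$
If $D(z)\neq0$, then $z\in Z_g\cup Z_{g^t}$. Moreover, both runs on $z$ evaluate $t$, because they coincide until they do. This proves (7).

At least half of the profiles $t$ avoid the preprocessing, and $g^t$ has the same distribution as $g$. Hence $\mathbb E_g\sum_tS(g,t)\ge K^N/4$.

On the other hand, there are $\binom Nj(K-1)^j$ profiles at distance $j$ from any $z$. Therefore
$$\sum_tS(g,t)\le|Z_g|\Big(\sum_{j<J}\binom Nj+Q(K-1)^{-J}\Big).$$
Taking expectations and rearranging proves the theorem. ∎

**Proof of Theorem 4.** Under $h^{\min}$, all utilities lie in $[0,2\bar v]$. Hence all payments have absolute value at most $3\bar v$, and $|R|\le3N\bar v+|\rho|$.

Let one committee with $L=\lceil2/\delta\rceil$ and $m=\lfloor N/(KL)\rfloor$ absorb $R$. Clip each rebate to $[-\bar r,\bar r]$, where
$$\bar r=2(3N\bar v+|\rho|)/m\le4KL(3\bar v+|\rho|/N).$$
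Since $m\ge8\ln(2/\delta)$, we have $|W(t)|\ge m/2$ with probability at least $1-\delta$. In that case the nonzero rebates equal $R(t)/|W(t)|$, the clipping is inactive, and the budget balances. This proves (i).

For (ii), clip to $[0,\bar r]$ instead. Nonnegative rebates preserve nonnegative utilities, and the same argument applies whenever $R(t)\ge0$. ∎

**Proof of Corollary 1.** With nonnegative values, $h_n^{\min}(t_{-n})\ge\sum_{n'\neq n}v(\phi^\star(t);t_{n'})$, so $R\ge0$. Hence $h_n^\circ=h_n^{\min}-\mathbb E[R]/N$ satisfies $\theta$-IR and $\rho$-SBB. Apply Lemma 1(i) to $h^\circ$ and the rule of Theorem 4(ii). At every profile, that rule is selected and balances with probability at least $(1-\delta)^2\ge1-2\delta$. ∎

**Proof of Proposition 2.** Let $\psi(t)=\cos(2\pi\sum_nt_n/K)$, and use $\mathcal E_g$ with $g=(1+\psi)/4$. The average of $\psi$ over any one coordinate is zero, so $\psi$ is orthogonal to $U$. Thus
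$$\mathbb E|B_h|\ge|\mathbb E[\psi B_h]|=(N-1)\,\mathbb E[\psi^2]/4\ge(N-1)/8.$$
For a $\delta$-balanced rule, $\mathbb E|B_h|\le\delta N\sup|\tau_n-\rho/N|$, which gives the second claim. ∎

### B.4 Proofs of the theorems in Section 7

Given $t_{-n}$, define the *menu* of player $n$ as the following function on the range of $x_n$:
$$\pi(y)=\max\Big\{b_n(d)+\sum_{n'\ne n}v(d;t_{n'}):x_n(d)=y\Big\}.$$
The player's *choice* is the set $\chi(t_n,\pi)=\arg\max_y\{\langle t_n,y\rangle+\pi(y)\}$. The efficient decisions are exactly those that attain $\pi(y)$ for some $y\in\chi(t_n,\pi)$. Hence a change of $t_n$ that preserves the choice also preserves the set of efficient decisions.

**Lemma 3.** *Suppose that $x_n$ takes at most $k$ values. Let $\mu$ be a distribution over $\mathcal T_n$, let $\nu$ be a distribution over menus, and let $S\ge1$ be an integer. There is a coloring with $K=(Sk^2)^p$ colors, together with representatives, such that rounding changes the choice with probability at most $(\ln K)/S$ under $\mu\otimes\nu$.*

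**Proof.** Draw $t_n\sim\mu$ and $\pi_1,\dots,\pi_{S+1}\sim\nu$ independently, and put $X_i=\chi(t_n,\pi_i)$. Color a type by $(X_1,\dots,X_S)$.

Given the menus, the color is determined by the signs of at most $e=S\binom k2$ affine functions on $\mathbb R^p$. The number of sign patterns, zeros included, is at most the number of faces of an arrangement of $e$ hyperplanes:
$$\sum_{i\le p}2^i\binom ei\le(2e+1)^p\le K.$$

Let all entropies be conditional on all the menus. The chain rule gives
$$\sum_{i\le S}H(X_i\mid X_1,\dots,X_{i-1})\le\ln K.$$
By exchangeability, and because conditioning reduces entropy, each term is at least $H(X_{S+1}\mid X_1,\dots,X_S)$. This last entropy is therefore at most $(\ln K)/S$.

Draw each representative from $\mu$ conditioned on its color, choosing arbitrarily for null colors. Given the menus and the color, the choices of $t_n$ and its representative from $\pi_{S+1}$ are independent with a common distribution $P$. They differ with probability
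$$\sum_xP_x(1-P_x)\le\sum_xP_x\ln(1/P_x),$$
whose mean is at most $(\ln K)/S$. Fix $\pi_1,\dots,\pi_S$ and representatives for which the probability is at most its mean. ∎

**Proof of Theorem 5.** Let $L=\lceil6/\delta\rceil$ and $m=\lceil\ln(6/\delta)\rceil$. Choose $S=(\Lambda kp/\delta)^{O(1)}$ so that $K=(Sk^2)^p$ and $\varepsilon=(\ln K)/S$ satisfy $3m^2\Lambda\varepsilon\le\delta/3$. Start from the zero pivot rule and use two $(K,L,m)$-committees.

First color each $n'\in C_2$ by Lemma 3, using $\mu_{n'}$ and the distribution of its menu under $\mathbb P$. Then color each $n\in C_1$, using $\mu_n$ and the equal mixture of two distributions: that of its menu, and that of its menu after a uniformly random member of $C_2$ is rounded.

Call $(n,n')\in C_1\times C_2$ *bad* at $t$ if any of the following holds:

1. Rounding $n'$ changes the choice of $n'$.
2. Rounding $n$ changes the choice of $n$.
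3. After $n'$ is rounded, rounding $n$ changes the choice of $n$.

In each case, the menu is a function of the types of players other than the chooser. By domination, a uniformly random pair is therefore bad with probability at most $\Lambda\varepsilon+2\Lambda\varepsilon$. By Lemma 2(i), the expected number of bad pairs in $W_1\times W_2$ is at most $3m^2\Lambda\varepsilon\le\delta/3$. Each $W_j$ is empty with probability at most $\delta/3$. So with probability at least $1-\delta$, both sets are nonempty and no pair in their product is bad.

For a pair that is not bad, one decision is efficient at all four profiles obtained by rounding a subset of the pair. Its welfare is additive across players, so
$$\big((I-A_n)(I-A_{n'})w^\star\big)(t)=0.$$
Since $F_0=-(N-1)w^\star-\rho$, equation (5) gives $F_2(t)=0$.

Fixing the committees' draws yields a deterministic $\delta$-balanced rule. It uses $2KLm$ players and at most $(1+KLm)^2$ evaluations, and both numbers are $(\Lambda kp/\delta)^{O(p)}$. ∎

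**Proof of Theorem 6.** We may assume $\rho=0$, since we can add $\rho/N$ to every pivot. Set
$$\lambda=2^{p+2},\qquad\beta=\frac1{2\lambda},\qquad L=\lceil5/\delta\rceil,\qquad m=\lceil8\ln(10/\delta)\rceil,$$
$$u=\frac{\delta}{5(m+16/\beta^2)},\qquad\gamma=\frac{\delta u}{30p\Lambda},\qquad K_0=\lceil2p/\gamma\rceil^p,$$
$$\Delta=2pL,\qquad H=\Delta+2p+2,\qquad\bar r=4K_0L\lambda^3H .$$
Assume $N\ge K_0Lm\lambda^2$, and let $J\ge2$ be the largest integer with $K_0Lm\lambda^J\le N$.

*Construction.* For $j=1,\dots,J$, committee $j$ has parameters
$$(K_j,L_j,m_j)=(K_02^{jp},\ L2^j,\ m\lambda^{J-j}).$$
It has $K_0Lm\lambda^J2^{-j}$ seats, so there are fewer than $N$ seats in total. Fill them with distinct players uniformly at random.

In committee $j$, the colors are the cells of the partition of $[-1,1]^p$ into $K_j$ equal cubes, represented by their centers. Rounding a member moves its type by at most $\gamma2^{-j-1}$ in $\ell_1$ norm.

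Draw $\xi$ uniformly from $[0,\Delta)$. Let $\eta_n(t_{-n})$ be the largest point of $\xi+\Delta\mathbb Z$ not exceeding $w^\star(0,t_{-n})$. For a constant $\eta$, let $r_n^\eta$ be the rebates obtained when the committees start from
$$F_0=N\eta-(N-1)w^\star,$$
with $r_n^\eta=0$ for players without a seat. These rebates are computed without clipping. Define
$$h_n=\eta_n-\operatorname{clip}_{[-\bar r,\bar r]}\big(r_n^{\eta_n}\big).$$
This depends only on $t_{-n}$. Since $|w^\star(0,t_{-n})-w^\star(t)|\le p$ and $|v|\le p+1$, we always have $|\tau_n|\le H+\bar r$.

*Stable players.* Call player $n$ *stable* at $t$ if all decisions with welfare at least $w^\star(t)-\gamma$ have the same $x_n$.

Suppose that $n$ is unstable. Then there are a coordinate $i$ and distinct attainable values $y,y'\in\{-1,0,1\}$ such that the best welfare with $x_{n,i}=y$ and the best welfare with $x_{n,i}=y'$ differ by at most $\gamma$. Given all other coordinates of $t$, this difference equals $(y-y')t_{n,i}$ plus a constant. The event thus confines $t_{n,i}$ to an interval of length at most $2\gamma$. By a union bound, $n$ is unstable with probability at most $6p\Lambda\gamma=\delta u/5$.

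Call a profile *nearby* if it is obtained from $t$ by rounding at most one member of each committee. At a nearby profile, the welfare of every decision differs from its welfare at $t$ by less than $\gamma/2$. So if $n$ is stable, all efficient decisions at all nearby profiles have the same value $x_n^\star$ of $x_n$.

The difference in $w^\star$ between two nearby profiles that differ only in the rounding of $n$ is then always $\langle t_n-a_n(c_n(t_n)),x_n^\star\rangle$. A further difference in another player annihilates this constant. Consequently, for players $n_1,\dots,n_j$ from distinct committees,
$$\big((I-A_{n_1})\cdots(I-A_{n_j})F_0\big)(t)=0\quad\text{if }j\ge2\text{ and some }n_i\text{ is stable at }t. \tag{8}$$
The same holds with an additional factor $A_n$ for a member of another committee.

*A good event.* Consider four conditions.

(a) All $\eta_n$ are equal. This can fail only if the grid meets $(w^\star(t)-p,w^\star(t)+p]$, which has probability at most $2p/\Delta\le\delta/5$.

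(b) $|W_j|\ge m_j/2$ for all $j$. By Lemma 2(i), this fails with probability at most
$$\sum_j\Big(\frac1{L2^j}+e^{-m_j/8}\Big)\le\frac1L+2e^{-m/8}\le\frac{2\delta}5.$$

(c) At most a fraction $u$ of all players is unstable. By Markov's inequality, this fails with probability at most $\delta/5$.

(d) At most a fraction $\beta$ of each $W_j$ is unstable, and every member of $W_J$ is stable.

To handle (d), fix $t$ satisfying (c). Under every seating, the seats of committee $j$ are matched independently with probability $1/K_j$. The selected seats are therefore independent of the seating. Given $|W_j|=w$, the set $W_j$ is a uniformly random set of $w$ players. Its number of unstable members is hypergeometric, with mean and variance at most $uw$.

Since $u\le\beta/2$, Chebyshev's inequality bounds the probability that this number exceeds $\beta w$ by $4u/(\beta^2w)$. Also, the expected number of unstable members of $W_J$ is at most $mu$. Thus (b) holds and (d) fails with probability at most
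$$\sum_j\frac{8u}{\beta^2m_j}+mu\le\Big(\frac{16}{\beta^2}+m\Big)u=\frac\delta5 .$$
All four conditions hold with probability at least $1-\delta$.

*Exact balance.* Assume (a)–(d), and let $\eta$ be the common value of the $\eta_n$. Every tuple in $W_1\times\dots\times W_J$ ends with a stable player, so (5) and (8) give $F_J(t)=0$. It remains to show that no rebate at $t$ is clipped.

At nearby profiles, $|F_0|\le N|\eta-w^\star|+|w^\star|\le NH$. By Lemma 2, only members of the $W_j$ receive rebates. A member $n\in W_j$ receives $1/|W_j|$ times the average of
$$\big(A_n(I-A_{n_1})\cdots(I-A_{n_{j-1}})F_0\big)(t)$$
over $W_1\times\dots\times W_{j-1}$.

Each term has absolute value at most $2^{j-1}NH$. For $j\ge3$, condition (d) and (8) show that at most a fraction $\beta^{j-1}$ of the terms is nonzero. The average is therefore at most $\lambda^{1-j}NH$ in absolute value for $j\ge3$, and at most $2NH$ for $j\le2$. In all cases it is at most $2\lambda^{2-j}NH$.

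By (b) and the maximality of $J$,
$$|W_j|\ge\frac{m\lambda^{J-j}}2>\frac N{2K_0L\lambda^{j+1}}.$$
Hence every rebate has absolute value at most $4K_0L\lambda^3H=\bar r$, and $B_h(t)=F_J(t)=0$.

Fixing the random draws gives a deterministic $\delta$-balanced rule. The theorem holds with $C=\max\{K_0Lm\lambda^2,\ H+\bar r\}$. ∎
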